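# On Slow Starts in the Hopcroft-Karp Algorithm

Claude

*Autonomous unpublished manuscript*

**Keyword(s):** bipartite matching; Hopcroft-Karp algorithm; shortest augmenting path; slow-start graph; worst-case example

## Abstract

Let $G$ be a bipartite graph whose largest matchings have $\nu$ edges. After $k$ iterations, the Hopcroft-Karp algorithm holds at least $\lceil k\nu/(k+1)\rceil$ edges. Ramshaw and Tarjan call $G$ an *$n$-stage slow-start graph* if one run of the algorithm, choosing its paths unluckily, can hold exactly $k\nu/(k+1)$ edges for every $k\le n$. They found such graphs for $n=3$ and asked whether any exist for larger $n$.

They exist for all $n$. More generally, there is a constant $c$ such that, whenever $\nu\ge 2^{c\log^2(n+1)}$, some run on some graph with $2\nu$ vertices holds exactly $\lceil k\nu/(k+1)\rceil$ edges for every $k\le n$. Hence, apart from at most finitely many pairs $(n,\nu)$, an $n$-stage slow-start graph with matching number $\nu$ exists just when $\operatorname{lcm}(1,\dots,n+1)$ divides $\nu$. There are no exceptions with $n\le 7$. In particular, the two 120-vertex graphs that Ramshaw and Tarjan proposed seeking both exist.

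We also find a limit to such bad behavior. The last augmenting path of a run can in general visit $2\nu$ vertices. After an 8-stage slow start, no augmenting path visits more than $111/112$ of that number.

# Chapter 1. Introduction

Let $G=(X,Y;E)$ be a bipartite graph, and let $\nu=\nu(G)$ be the size of its largest matchings. We borrow the vocabulary of Ramshaw and Tarjan [7]. The vertices in $X$ are *women*, those in $Y$ are *men*, and the unmatched ones are *maidens* and *bachelors*. The *size* of an augmenting path is the number of women on it, so a path of size $a$ has $2a-1$ edges.

The algorithm of Hopcroft and Karp [4] starts from the empty matching. In each *iteration*, it augments along a maximal set of vertex-disjoint shortest augmenting paths. A *run* is any sequence of choices of those sets. We write $M_k$ for the matching after $k$ iterations, and $s_k:=|M_k|$.

Two facts underlie the analysis [4, 7]. First, the size of a shortest augmenting path grows with each iteration. Second, if every augmenting path for $M$ has size at least $a$, then $a(\nu-|M|)\le\nu$; this is the *disjoint-path bound*. It follows that

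$$s_k\ \ge\ \nu-\left\lfloor\frac{\nu}{k+1}\right\rfloor=\left\lceil\frac{k\nu}{k+1}\right\rceil, \tag{1-1}$$

and that the $s$-th augmenting path of a run has size at most

$$\left\lfloor\frac{\nu}{\nu-s+1}\right\rfloor. \tag{1-2}$$

## 1.1 The slow-start problem

Ramshaw and Tarjan treat Hopcroft-Karp as an incremental algorithm, which the caller may stop at any moment, and (1-1) is the guarantee that the caller receives [7, Cor. 5-3 and Prop 5-6]. For any one value of $k$, a path shows that the guarantee is sharp. But a stronger guarantee might still hold, saying that a run which does as badly as possible at some moments must do better at others.

We say that a run *lags for $n$ iterations* when (1-1) holds with equality for all $k\le n$. If no rounding is involved, so that $s_k=k\nu/(k+1)$ for all $k\le n$, the run makes an *$n$-stage slow start*, and $G$ is an *$n$-stage slow-start graph*. Clearly $\nu$ must then be a multiple of

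$$\Lambda_n:=\operatorname{lcm}(1,2,\dots,n+1).$$

## 1.2 Known examples

Appendix B of [7] exhibits 3-stage slow-start graphs with 24 vertices and 25 edges, and leaves every $n>3$ open. It proposes two next targets, both with 120 vertices: four stages with 137 edges, and five stages with 147 edges. We know of no later progress on this problem.

Other hard examples concern the order of growth of the number of iterations. Such examples for shortest-path methods go back to Even and Tarjan [1]. Hegerfeld and Kratsch [3] show that $\Omega(\sqrt\nu)$ iterations can occur even on paths, cographs, and bipartite chain graphs. Konrad, Naidu, Walton, and Wang [5] give an asymptotically tight example for a related auction algorithm. A slow start asks for more precision: one extra edge, in any of its iterations, spoils it.

## 1.3 Long slow starts

Chapter 3 gives a short construction of an $n$-stage slow-start graph for every $n$, with $\nu=(n+1)!$. It also achieves the least possible value $\nu=\Lambda_n$ for each $n\le7$, which meets both of the proposed targets.

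Our central result is Prop 5-4. For every $n\ge1$ and **every** $\nu\ge 2^{c\log^2(n+1)}$, where $c$ is an absolute constant, some graph with $2\nu$ vertices and a perfect matching has a run that lags for $n$ iterations. Thus (1-1) can be exact throughout the first $2^{\Omega(\sqrt{\log\nu})}$ iterations of a single run. In that run, all but a $2^{-\Omega(\sqrt{\log\nu})}$ fraction of the augmenting paths have exactly the size (1-2).

Since $\Lambda_n$ grows exponentially, it eventually exceeds our threshold. So the necessary condition $\Lambda_n\mid\nu$ is also sufficient, with at most finitely many exceptional pairs $(n,\nu)$. This has the form of Wilson's existence theorem for designs [9].

These results concern unlucky runs. The usual depth-first implementation produces those runs when its input is suitably ordered.

In the other direction, Prop 6-1 shows that a run with an 8-stage slow start has no augmenting path of size greater than $111\nu/112$. So, when 504 divides $\nu$, no run attains (1-2) for all $s$. The disjoint-path bound is therefore not the only constraint on a complete run.

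# Chapter 2. From matchings to schedules

If a matching makes the disjoint-path bound tight, its union with a perfect matching consists of augmenting paths of one common size. We describe a run by saying how those paths are cut apart and spliced together.

## 2.1 Schedules

A *schedule* moves a finite set of *beads* through the times $t=1,\dots,K$. At time $t$, some of the beads form $h_t$ disjoint *chains*. Each chain is a sequence of $t$ beads, at *levels* $0,\dots,t-1$ from bottom to top. The other beads lie in the *pool* and have level 0. We write $\ell_t(v)$ for the level of $v$ at time $t$, and we call $(h_1,\dots,h_K)$ the *profile*.

*Step $t$* leads from time $t$ to time $t+1$, as follows.

1. Each chain receives a *cut* $j\in\{0,\dots,t\}$. Its $j$ lowest beads form its *prefix* and *stay* at their levels. The others form its *suffix* and *rise* by one level. Each of the cuts $1,\dots,t$ must be used the same number $p_t$ of times.
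2. For $1\le j<t$, the prefixes from cut $j+1$ are paired with the suffixes from cut $j$. Each pair is spliced into a chain of $t+1$ beads.
3. The one-bead prefixes are *released* into the pool. Then each chain with cut 0 *draws* a bead from the pool and is spliced on top of it.

So $h_{t+1}=h_t-p_t$. A bead that is released and drawn in the same step is not regarded as being in the pool at either time $t$ or time $t+1$.

Each splice creates an *arc* $u\to v$, from the top of the lower piece to the bottom of the upper piece. The arc persists even if $u$ and $v$ are later separated. Its *gap* at time $\tau$ is $\ell_\tau(v)-\ell_\tau(u)$. An arc created in step $t$ has gap 0 at time $t$ and gap 1 at time $t+1$.

A schedule is *legal* when every arc has nonnegative gap at all times, both before and after its creation. Consecutive beads of a chain are joined by an arc. So, in a legal schedule, every function $\ell_\tau$ is nondecreasing along every chain that ever exists.

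## 2.2 Legal schedules give runs

The *graph of a schedule* has a woman $x_v$, a man $y_v$, and an edge $(x_v,y_v)$ for each bead $v$. It also has an edge $(x_v,y_u)$ for each arc $u\to v$. Both $x_v$ and $y_v$ inherit the levels of $v$, which serve as distance labels of the kind used by Goldberg and Tarjan [2].

**Prop 2-1.** *Suppose that a legal schedule has $\nu$ beads, that its pool is empty at time 1, and that every $p_t\ge1$. Its graph has matching number $\nu$ and has a run in which, for each $t<K$, iteration $t$ augments along $p_t$ paths of size $t$. In that run, $s_t=\nu-h_{t+1}$.*

*Proof.* The edges $(x_v,y_v)$ form a perfect matching.

Each time that a bead $u$ is released, we *reserve* a woman for $y_u$. If $u$ is next drawn by a chain whose bottom is $v$, we reserve $x_v$. If $u$ is never drawn again, we reserve $x_u$. The reserved woman has level 0 until the step that draws $u$, or forever if there is none. No woman $x_v$ is reserved twice: the only possible occasion is the splice in which $v$ first rises or, if $v$ never rises, the final release of $v$.

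Let $M_{t-1}$ contain $(x_v,y_u)$ whenever $u$ is just below $v$ in a chain at time $t$. Let it also match each man in the pool at time $t$ to his reserved woman. This is a matching, and $M_0=\emptyset$. Its maidens have level 0. Its bachelors are the $h_t$ men at level $t-1$.

By legality, an edge traversed from a woman to a man does not increase $\ell_t$. An edge of $M_{t-1}$ traversed from a man to a woman increases it by at most 1. So every augmenting path for $M_{t-1}$ has size at least $t$.

Take a bead $u_0$ released in step $t$, and let $x_{v_0}$ be the woman reserved for him. For $1\le j<t$, let $v_j$ be the bead just above $u_{j-1}$ at time $t$, and let $u_j\to v_j$ be the arc that step $t$ creates. Then

$$x_{v_0},\ y_{u_0},\ x_{v_1},\ y_{u_1},\ \dots,\ x_{v_{t-1}},\ y_{u_{t-1}}$$

is an augmenting path for $M_{t-1}$ of size $t$. The $p_t$ paths of this form are vertex-disjoint, and augmenting along them gives $M_t$. They form a maximal set, since a further disjoint path of size $t$ would still be augmenting for $M_t$. □

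In all of our examples, each arc has positive gap from just after its creation through time $K-1$. This has two useful consequences. First, no arc is created twice.

Second, the run can be forced by ordering the input. Consider an implementation that builds breadth-first layers from the maidens, one layer for each matched edge traversed, and then searches depth-first from each maiden in turn. List the women in the order in which they are first matched. List each woman's edges in the order in which they enter the matching, with unused edges last. Any edge tried before the intended one then leads to a lower level. Beyond that edge, the search meets only vertices whose level is less than their layer. These include no bachelor and no vertex of an intended path, so the search backs up and takes the intended edge.

## 2.3 Three invariants

Call a bead *inert* if it never rises. A schedule is *good* when it satisfies the following.

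**I1** An arc created in step $t$ has nonnegative gap at all times $\tau\le t$.

**I2** In each step after the creation of an arc $u\to v$, if $u$ rises, then $v$ rises.

**I3** Every bead that is in the pool at some time is inert.

By **I2**, each gap is positive after its arc's creation. So good schedules are legal. The purpose of **I3** is to let us economize on the pool.

**Prop 2-2.** *Let $(h_1,\dots,h_K)$ be the profile of a good schedule.*

*(a) If $th_t$ is nonincreasing in $t$, then the schedule can be chosen so that no bead in the pool at one time lies in a chain at a later time.*

*(b) If $th_t\le h_1$ for all $t$, then the schedule can be chosen so that its pool is empty at time 1.*

*Proof.* No arc enters an inert bead, and any arc leaving one satisfies **I1** and **I2** automatically. So, if two inert beads are both in the pool midway through a step, we may exchange their later roles without losing goodness. A released bead that is not inert is drawn at once, by **I3**. Working forward in time, we can therefore make every step draw the most recently released beads first, using the beads of the initial pool only as a last resort.

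The chains hold $th_t$ beads at time $t$. In case (a), each step releases at least as many beads as it draws, so it draws only beads that it has just released. In case (b), the beads of the initial pool are never needed, and we delete them. □

# Chapter 3. Slow starts by copying

Call a schedule *full* when its pool is empty at all times. A full schedule with $\nu$ beads has $h_t=\nu/t$. If it is legal and reaches time $n+1$, then its graph is an $n$-stage slow-start graph, by Prop 2-1. Step $t$ creates $tp_t=\nu/(t+1)$ arcs. So, if no arc is created twice, that graph has $\nu H_{n+1}$ edges, where $H_j:=1+\frac12+\dots+\frac1j$.

## 3.1 The copying step

**Prop 3-1.** *Given a legal, full schedule through time $t$, the union of $t+1$ copies of it extends to a legal, full schedule through time $t+1$. No gap of an old arc decreases in the new step. If the given schedule is good, then so is the new one.*

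*Proof.* Number the copies $0,\dots,t$, and give every chain in copy $j$ the cut $j$. For each chain $c$ of the given schedule and each $0\le j<t$, splice the prefix of $c$ in copy $j+1$ to the suffix of $c$ in copy $j$.

A new arc joins two copies of the same bead, so its gap is 0 through time $t$. An old arc $u\to v$ lies within some copy $j$. If $u$ rises, then $\ell_t(v)\ge\ell_t(u)\ge j$, so $v$ rises as well. □

A bead at level $i$ rises in $i+1$ of the $t+1$ copies, which is the rule of Pólya's urn. Starting from one bead and copying $n$ times answers the question of existence.

**Corollary 3-2.** *For every $n\ge1$, there is an $n$-stage slow-start graph with $\nu=(n+1)!$.*

## 3.2 The free step

A copying step can sometimes be followed by a step that needs no new beads.

**Prop 3-3.** *Let $t\ge3$. Suppose that a schedule through time $t$ was obtained by Prop 3-1 from one with $\nu_0$ beads, that all of its arcs have positive gap at time $t$, and that $t+1$ divides $\nu_0$. It then extends to a legal, full schedule through time $t+1$.*

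*Proof.* Each of the $\nu_0/(t-1)$ final chains $c$ of the original schedule gave rise to $t-1$ chains $(c,0),\dots,(c,t-2)$, where $(c,j)$ was spliced between levels $j$ and $j+1$. Write $c[i]$ for the bead of $c$ at level $i$. The bead at level $i$ of $(c,j)$ is a copy of $c[i]$ if $i\le j$, and a copy of $c[i-1]$ otherwise. For fixed $c$ and $i$, the level of this bead at any time up to $t$ is thus nondecreasing in $j$.

Choose $p:=\nu_0/(t+1)$ of the chains $c$. For each of them, give $(c,j)$ the cut $t-1-j$. That leaves $\nu_0-p(t-1)=2p$ chains. Give half of them cut 0 and half of them cut $t$.

Make each splice at levels $1,\dots,t-2$ between chains with the same $c$. Its arc goes from some $(c,j)$ to $(c,j+1)$, and so satisfies **I1**. The splices at levels 0 and $t-1$ can be arbitrary, since a bead at level 0 has never risen and a bead at level $t-1$ has always risen. Finally, an old gap falls by at most 1, so it remains nonnegative. □

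**Corollary 3-4.** *For $1\le n\le7$, there is an $n$-stage slow-start graph with $\nu=\Lambda_n$, with $2\nu$ vertices, and with $\nu H_{n+1}$ edges. For $n=4$ and $n=5$, these graphs have 120 vertices and have 137 and 147 edges, respectively.*

*Proof.* Corollary 3-2 handles $n\le2$.

Take two disjoint copies of the two-bead schedule, and apply a copying step and then a free step. This reaches time 4 with 12 beads. Before the free step, the only arcs whose ends have been separated leave the bottoms of the two chains $(c,0)$. The chosen one of those chains gets cut 2, and we give the other cut 3. Both bottoms stay, so the schedule is good.

A copying step now reaches time 5 with 60 beads, and a free step reaches time 6. At time 5, goodness implies that every arc with separated ends has gap at least 2. The gap between consecutive beads cannot fall in a step. So all gaps are still positive at time 6.

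Another copying step reaches time 7 with 420 beads. If we instead start from two disjoint copies of the 60-bead schedule, then a copying step and a free step reach time 8 with 840 beads. □

# Chapter 4. Introducing *Sweep*

Copying multiplies the number of beads by about $t$ in every step, and it works only for special values of $\nu$. Our procedure *Sweep* addresses both problems. It copies once at time $k$ and then performs about $k/20$ steps. It also sets aside a small, flexible part of the structure to correct rounding errors, somewhat as in the absorbing method of Rödl, Ruciński, and Szemerédi [8].

Put $F(1):=1$. For $K\ge2$, define

$$k:=\min\bigl(K-1,\lceil 20K/21\rceil\bigr),\quad L:=K-k,\quad Q:=100k^2,\quad F(K):=16Q^2k^2F(k). \tag{4-1}$$

Either $L=1$ or $k\ge20L$. The recursion has depth $O(\log K)$, so $\log F(K)=O(\log^2K)$.

**Prop 4-2.** *Let $\Delta\ge1$ and $N\ge F(K)\Delta$ be real. Every sequence of integers $h_1,\dots,h_K$ with $|h_t-N/t|\le\Delta$ for all $t$ is the profile of a good schedule.*

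The proof is by induction on $K$, the case $K=1$ being trivial. This chapter constructs the schedule, and Chapter 5 verifies that it is good.

## 4.1 The template and the remainder

Put $d:=\lceil h_k/(Q+1)\rceil$. Since $h_k\ge N/2k$, we have

$$d\ge \frac{N}{4Qk}\ge4Q\Delta\qquad\text{and}\qquad |N-(Q+1)kd|\le k(\Delta+Q).$$

For $t\le k$, define two sequences by

$$h'_k:=d,\qquad h'_t:=\left\lceil\frac{(t+1)h'_{t+1}}{t}\right\rceil\ \ (t<k),\qquad h''_t:=h_t-Qh'_t.$$

Then $th'_t$ is nonincreasing, and $0\le th'_t-kd\le k^2$. Consequently,

$$|h''_t-kd/t|\le\Delta+k(\Delta+Q)+Qk^2\le 4Qk^2\Delta=:\Delta'.$$

Both sequences lie within $\Delta'$ of $kd/t$, and $kd\ge N/4Q\ge F(k)\Delta'$. By induction, both are profiles of good schedules through time $k$. We call the first schedule the *template*, choosing it as in Prop 2-2(a). We call the second the *remainder*.

Through time $k$, our schedule is the union of the remainder with $Q$ copies of the template. It has the required profile so far. The $d$ final chains of the template are called *types*, and we have $Q$ chains of each type. The remainder has $h''_k\le d$ final chains, which we assign to distinct types.

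## 4.2 Advancing a list

From time $k$ on, we keep the chains in lists, with positions numbered from 0 at the front. Suppose that a list has at least $tw$ chains at time $t$. To *advance* it with *width* $w$, we give the chain at position $z$ the cut

$$\max\bigl(0,\ t-\lfloor z/w\rfloor\bigr).$$

Each positive cut is used $w$ times. The new list is shorter by $w$. Its chain at position $z$ takes the suffix of the old chain at position $z+w$. If $z<(t-1)w$, that suffix is spliced to the prefix of the old chain at position $z$. Otherwise, the suffix is an entire chain, and it must draw a bead.

Each type has two lists, which draw their beads differently.

- The *main list* will have exactly $(t+1)w$ chains. A new chain at position $z\ge(t-1)w$ draws the bead just released from position $z$.
- In the *side list*, released beads remain in the pool forever. Each bead drawn is a *fresh* one, which we add to the initial pool for this purpose.

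## 4.3 Widths and transfers

For $k\le t<K$, put

$$p_t:=h_t-h_{t+1},\qquad \mu_t:=\lfloor p_t/d\rfloor,\qquad \gamma_t:=\frac{(Q+1)k}{t(t+1)}.$$

For $k\le t\le K$, we have $|h_t-(Q+1)kd/t|\le2\Delta+Q\le d/2$. So $|p_t/d-\gamma_t|\le1$, and

$$\gamma_t-2\le\mu_t\le\gamma_t+1. \tag{4-3}$$

In step $t$, every main list has width $\alpha_t:=\mu_t-4t$. Some $p_t-d\mu_t$ of the side lists have width $4t+1$, and the others have width $4t$. The widths sum to $p_t$, so the profile comes out as required.

To set up the lists, number the copies of the template. The main list of each type holds the chains of that type from the first $(k+1)\alpha_k$ copies, in order. The side list holds the chain assigned from the remainder, if there is one, followed by the chains from the other copies, in order.

Between steps $t$ and $t+1$, we *transfer* the first

$$r_t:=t(\alpha_t-\alpha_{t+1})$$

chains of each main list. The first $2\alpha_{t+1}$ of them go to the back of the same main list. The other $\delta_t:=r_t-2\alpha_{t+1}$ go to the back of the side list of the same type. Both groups keep their order. Figure 4.1 summarizes the construction.

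```
Sweep(h[1..K])
    if K = 1 then return h[1] one-bead chains fi;
    T := Sweep(h'[1..k]), adjusted as in Prop 2-2(a);
    R := Sweep(h''[1..k]);
    put the final chains of R and of Q copies of T into lists;
    for t from k to K-1 do
        advance every list, using its width for step t;
        if t < K-1 then transfer the first r[t] chains of each main list fi;
    od;
```

Figure 4.1: The procedure *Sweep*

The following lemma shows that all of these operations are possible.

**Lemma 4-4.** *(a) All widths are positive. If $L\ge2$, then $\alpha_k/2\le\alpha_t\le\alpha_k$, and every transfer has $0\le\delta_t\le16(t+1)$ and $r_t\le3\alpha_k$.*

*(b) At the start of step $t$, each main list has $(t+1)\alpha_t$ chains. Each side list has between $t(4t+1)$ and $4t(t+2)$ chains, and the lengths of any two side lists differ by at most $t$.*

*Proof.* (a) We have $\gamma_k\ge50k$, so $44k\le\alpha_k\le\gamma_k$. Suppose that $L\ge2$. Then $t+1\le K\le1.05k$, so $\gamma_t\ge0.9\gamma_k$, and

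$$\alpha_t\ge0.9\gamma_k-5k\ge\alpha_k/2.$$

Next,

$$\delta_t=t\alpha_t-(t+2)\alpha_{t+1}=t\mu_t-(t+2)\mu_{t+1}+12t+8.$$

Since $t\gamma_t=(t+2)\gamma_{t+1}$, inequality (4-3) gives $9t+6\le\delta_t\le15t+12$. Hence $r_t>0$, so the widths $\alpha_t$ decrease. Also, $r_t\le2\alpha_k+17k\le3\alpha_k$.

(b) Advancing a main list leaves $t\alpha_t$ chains, and the transfer changes that number to $(t+2)\alpha_{t+1}$.

Each type starts with $Q$ or $Q+1$ chains in its two lists, and it loses $\mu_\tau$ or $\mu_\tau+1$ in step $\tau$. So two side lists differ in length by at most $1+t-k\le t$. Moreover,

$$Q+1-\sum_{k\le\tau<t}\gamma_\tau=(t+1)\gamma_t.$$

By (4-3), the two lists of a type thus have total length between $(t+1)\gamma_t-1-2(t-k)$ and $(t+1)\gamma_t+2(t-k)$. Subtract $(t+1)(\mu_t-4t)$ and use (4-3) again. The side list has length between $4t(t+1)-3t$ and $4t(t+1)+4t$, as claimed. At $t=k$, this calculation also shows that there are enough copies to fill the main lists. □

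# Chapter 5. Analyzing *Sweep*

In this chapter, the word *step* refers to one of the steps $k,\dots,K-1$.

## 5.1 The life of a bead

The *position* of a bead is that of its chain. Its *depth* is the number of beads above it in that chain. Consider a bead at depth $a$ and position $z$, in a list of width $w$. From the formula for the cuts,

$$\text{the bead rises just when } z\ge(a+1)w. \tag{5-1}$$

A rising bead moves from $(a,z)$ to $(a,z-w)$. A staying bead moves to $(a+1,z)$, unless a side list releases it.

Call the bead *spent* if $z<aw$. A spent bead stays, and it is not the top of its prefix, so it takes part in no new arc.

**Lemma 5-2.** *(a) A bead that stays in some step, and remains in its list, is spent in all later steps until it is transferred. A fresh bead, once drawn, is spent in all later steps.*

*(b) After a bead has been transferred, its chain always has cut at most $4L$, and the bead is never transferred again.*

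*(c) If a bead rises in some step before its transfer, then it rises in every step after its transfer, and it takes part in no arc created in those steps.*

*Proof.* (a) A bead that stays in step $t$ ends that step at some depth $a\le t$ and some position $z<aw$. In a side list, the next width is larger, so the bead is spent. In a main list, if the bead is not transferred, its position becomes

$$z-r_t<a\alpha_t-t(\alpha_t-\alpha_{t+1})\le a\alpha_{t+1},$$

so again it is spent. Since a spent bead stays, the argument repeats.

A fresh bead drawn in step $t$ has depth $t$. By Lemma 4-4(b), its list then has at most $4t(t+1)$ chains. The next width is at least $4(t+1)$, so that bead is spent as well.

For (b) and (c), transfers occur only when $L\ge2$, so we may assume that $k\ge20L$.

(b) Advancing a list never increases the number of chains behind a given bead. So a transferred bead is always among the last $B$ chains of its list, where $B$ is the total number of chains appended to that list so far.

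Let $w$ be the list's width in the current step $t$. By Lemma 4-4(a), a main list has $B\le2L\alpha_k\le4Lw$, and a side list has $B\le16Lt\le4Lw$. The list has at least $tw$ chains, so the bead's position is at least $(t-4L)w$. Its cut is therefore at most $4L$.

Just after step $t$, a previously transferred bead in a main list has position at least

$$t\alpha_t-2L\alpha_k\ge(k/2-2L)\alpha_k\ge8L\alpha_k>r_t.$$

So it is not transferred again.

(c) Suppose that the bead's last rise before its transfer happens in step $\tau$, at depth $a$. By (5-1), it lands at a position at least $a\alpha_\tau\ge a\alpha_k/2$. It then stays until its transfer. All of the transfers together remove at most $3L\alpha_k$ chains from the front of its list, so $a<6L$.

The bead's level is thus at least $\tau-a>14L$ from then on. By (b), that level exceeds the cut of its chain in every step after the transfer. So the bead rises, and it is not the bottom of its suffix. □

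We can already verify **I3**. The beads in the chains of the remainder start at position 0 of side lists. They stay in step $k$, and by Lemma 5-2(a) they never rise again. So the inert beads of the remainder are still inert. Beads that visited the pool of a template copy lie in no chain at time $k$, by our choice of the template, and we never draw them. Beads released by side lists are never drawn either. Fresh beads never rise, by Lemma 5-2(a). No other bead is ever in the pool.

## 5.2 New arcs satisfy I1

Let $u\to v$ be created in step $t$. If its ends have level 0 or level $t-1$ at time $t$, then their levels agree at all earlier times. We may thus exclude those two levels.

The beads $u$ and $v$ lie in the same list, with $v$ behind $u$, and neither is spent. So neither is fresh. Neither belongs to the remainder, since the only bead of a remainder chain that is ever unspent is its top, in step $k$. Hence, at time $k$, both lay in copies of the same template chain.

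Say that a bead *arrives* when it is transferred or, if it has not been transferred, at time $k$. By Lemma 5-2(a), each of $u$ and $v$ has risen in every step between its arrival and time $t$. By Lemma 5-2(c), each stayed in every step before its arrival.

Furthermore, $u$ arrived no later than $v$. Otherwise, $u$ would have been appended behind $v$, and two rising beads keep their order in the list.

So, between any time $\tau\ge k$ and time $t$, the bead $u$ rises at least as often as $v$. Since $\ell_t(u)=\ell_t(v)$, we get $\ell_\tau(u)\le\ell_\tau(v)$ for $k\le\tau\le t$. In particular, the original of $u$ lies no higher than the original of $v$ in their common template chain. The template is legal, so $\ell_\tau(u)\le\ell_\tau(v)$ for $\tau<k$ as well.

## 5.3 All arcs satisfy I2

All main lists use the same widths and the same transfers, so it makes sense to compare positions in different main lists.

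**Lemma 5-3.** *Suppose that $u$ stays and $v$ rises in some step. Suppose that, just after this step, both lie in main lists and the position of $v$ is at most that of $u$. Then, in every later step, $u$ rises only if $v$ rises.*

*Proof.* By Lemma 5-2(a), $u$ stays until it is transferred. During that wait, $v$ moves toward the front at least as fast as $u$ does. So, if $u$ is transferred, $v$ is transferred no later. By Lemma 5-2(c), $v$ rises in every step thereafter. □

Consider an arc $u\to v$ created during the sweep. In the step that creates it, $u$ stays and $v$ rises, and the two end up in the same chain. If that chain is in a side list, then $u$ never rises again. If it is in a main list, Lemma 5-3 applies. Either way, **I2** holds.

Arcs of the remainder satisfy **I2** because their tails never rise after time $k$. The same goes for arcs whose tails are in the pool at time $k$.

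It remains to treat an arc $u\to v$ within one copy of the template, with both ends in chains at time $k$. Those chains may have different types. We argue by induction on the steps. The gap is positive at time $k$, so, as long as **I2** has held, $u$ is deeper than $v$.

Suppose first that $u$ and $v$ start in main lists. They start at equal positions, since they come from the same copy. While their positions are equal, (5-1) shows that $u$ rises only if $v$ does. If $v$ ever rises alone while they are in main lists, Lemma 5-3 finishes the argument. Otherwise they keep equal positions, and any transfer takes both of them at once. It takes them either to equal positions in main lists, where the same reasoning continues, or to side lists.

So suppose that $u$ and $v$ arrive in side lists, either by such a transfer or at time $k$. They arrive together, with equally many chains behind them. Consider a step $t$ in which $u$ rises. By Lemma 5-2(a), $u$ has risen in every step since its arrival, and by induction so has $v$. Rising does not change the number of chains behind a bead, and all side lists receive the same number of transferred chains. So $u$ and $v$ still have equally many chains behind them.

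By Lemma 4-4(b), their positions $z_u$ and $z_v$ differ by at most $t$. Let $a\le t-1$ be the depth of $v$. The bead $u$ has depth at least $a+1$ and rises, so

$$z_v\ \ge\ z_u-t\ \ge\ 4t(a+2)-t\ \ge\ (a+1)(4t+1).$$

By (5-1), $v$ rises. This establishes **I2** and completes the proof of Prop 4-2. □

## 5.4 The resulting graphs

**Prop 5-4.** *For every $n\ge1$ and every integer $\nu\ge F(n+1)=2^{O(\log^2(n+1))}$, there is a bipartite graph with $2\nu$ vertices and a perfect matching on which some run of Hopcroft-Karp has*

$$s_k=\left\lceil\frac{k\nu}{k+1}\right\rceil\qquad\text{for all }k\le n.$$

*In that run, the $s$-th augmenting path has size exactly $\lfloor\nu/(\nu-s+1)\rfloor$, for every $s\le s_n$.*

*Proof.* Apply Prop 4-2 with $K:=n+1$, $N:=\nu$, $\Delta:=1$, and $h_t:=\lfloor\nu/t\rfloor$. Since $th_t\le\nu=h_1$, Prop 2-2(b) lets us start with an empty pool. Since $\nu\ge F(n+1)>n(n+1)$, every $p_t$ is positive. Prop 2-1 now gives the graph and the run.

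If iteration $k\le n$ finds the $s$-th path, that path has size $k$, and

$$\lfloor\nu/(k+1)\rfloor<\nu-s+1\le\lfloor\nu/k\rfloor.$$

These inequalities say that $k=\lfloor\nu/(\nu-s+1)\rfloor$. □

**Corollary 5-5.** *For all but finitely many pairs of positive integers $(n,\nu)$, including all pairs with $n\le7$, an $n$-stage slow-start graph with matching number $\nu$ exists if and only if $\Lambda_n$ divides $\nu$. For these pairs, the graph can be taken to have $2\nu$ vertices and $\nu H_{n+1}$ edges.*

*Proof.* Necessity holds because $k\nu/(k+1)$ must be an integer for each $k\le n$. So suppose that $\Lambda_n$ divides $\nu$.

For $n\le7$, take disjoint copies of the schedules in Corollary 3-4. For $\nu\ge F(n+1)$, the schedule in Prop 5-4 is good and full, and Chapter 3 counts the edges of its graph.

Any remaining pair has $n\ge8$ and $\Lambda_n\le\nu<F(n+1)$. Nair [6] shows that $\operatorname{lcm}(1,\dots,K)\ge2^K$ for $K\ge9$. Since $\log F(K)=O(\log^2K)$, only finitely many pairs remain. □

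# Chapter 6. A slow start shortens the finish

Bound (1-2) allows the last augmenting path to have size $\nu$, and that can happen when $G$ is a path. After a slow start, however, such a path would arrange the beads in a single order consistent with their levels at all of the early times. Four consecutive times are enough to rule this out.

**Prop 6-1.** *Suppose that a run of Hopcroft-Karp, on any bipartite graph with matching number $\nu\ge1$, has $s_k=k\nu/(k+1)$ for $k=5,6,7,8$. Then every augmenting path used in that run has size at most $111\nu/112$.*

*Proof.* Integrality forces $\nu=504g$ for some integer $g$. By (1-2), every path but the last has size at most $\nu/2$. Let $P$ be the last path, and write its size as $\nu-e$.

We first recover chains and levels from the run. Regard the edges $(x_v,y_v)$ of the final matching as beads $v$. Every path used in the run lies on the vertices of these beads. For $6\le t\le9$, the union of $M_{t-1}$ with the final matching contains $\nu/t$ disjoint augmenting paths for $M_{t-1}$. Each has size at least $t$, so each has size exactly $t$, and together they cover all of the beads. They are our chains at time $t$, and they define levels $\ell_t$, with $\nu/t$ beads at each level.

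Every edge $(x_v,y_u)$ has $\ell_t(u)\le\ell_t(v)$. Otherwise, we could climb the chain of $v$ to $x_v$, cross to $y_u$, and climb the rest of the chain of $u$, getting an augmenting path of size less than $t$.

For $t=6,7,8$, iteration $t$ uses $\nu/(t(t+1))$ paths of size $t$. Each must climb from level 0 to level $t-1$ with no descents. So each adds one edge within each level of $\ell_t$, and removes one edge between each pair of adjacent levels.

In particular, every edge of $M_7$ has gap 0 or 1 at time 7. The maidens of $M_7$ are also maidens of $M_6$. Climbing the chains of time 8, we conclude that $\ell_7(u)\le\ell_8(u)$ for every bead $u$.

Now consider $P$. It visits $\nu-e$ beads in some order, and each $\ell_t$ is nondecreasing in that order. So every set of the form $\{\ell_t\le j\}$ meets $P$ in an initial segment. Let

$$W:=\{v:\ \ell_6(v)=2,\ \ \ell_7(v)=\ell_8(v)=3,\ \ \ell_9(v)=4\}.$$

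The relevant sets have the following sizes.

| $t$ | level $j$ of $W$ | beads with $\ell_t<j$ | beads with $\ell_t\le j$ |
|---|---|---|---|
| 6 | 2 | $168g$ | $252g$ |
| 7 | 3 | $216g$ | $288g$ |
| 8 | 3 | $189g$ | $252g$ |
| 9 | 4 | $224g$ | $280g$ |

The $i$-th bead of $P$ therefore lies in $W$ whenever $224g<i\le252g-e$. So

$$|W|\ge28g-e.$$

For an upper bound, take $v\in W$, and let $(x_v,y_u)$ be its edge in $M_7$. We have $\ell_7(u)\le\ell_8(u)=2<\ell_7(v)$. So iteration 7 did not add this edge, and it belongs to $M_6$ as well. At least one of the following cases applies.

- The edge is not in $M_5$. Then iteration 6 added it, within level 2. There are $\nu/42=12g$ such edges.
- The edge is not in $M_8$. Then iteration 8 removed it, between levels 2 and 3. There are $\nu/72=7g$ such edges.
- The edge is in both $M_5$ and $M_8$. Then $\ell_6(u)=1$ and $\ell_9(u)=3$. So $u\in S\setminus T$, where $S:=\{\ell_6\le1\}$ and $T:=\{\ell_9\le2\}$. Both sets have size $168g$, so $|S\setminus T|=|T\setminus S|$. Both meet $P$ in initial segments, so one of those two differences avoids $P$. Hence there are at most $e$ such beads $u$.

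Distinct beads $v$ give distinct edges and distinct beads $u$. Thus $28g-e\le19g+e$, which gives $e\ge9g/2=\nu/112$. □

**Corollary 6-2.** *If $\nu$ is a positive multiple of 504, then no run attains (1-2) for every $s$.*

*Proof.* In such a run, each size $k\le8$ would occur, and iteration $k$ would find precisely the paths of size $k$. So Prop 6-1 would apply. But the last path would have size $\nu$. □

# Chapter 7. Closing remarks

## 7.1 How long can a run lag?

Every run ends after $O(\sqrt\nu)$ iterations, while Prop 5-4 gives runs that lag for $2^{\Omega(\sqrt{\log\nu})}$. We do not know whether a run can lag for $\nu^\varepsilon$ iterations, for some fixed $\varepsilon>0$. *Sweep* loses a polynomial factor at each of its logarithmically many levels of recursion, because it needs many chains with identical histories.

Prop 6-1 uses exact equality in the disjoint-path bound. We have not proved an analog for lagging runs in which 504 does not divide $\nu$.

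## 7.2 The possible exceptions

We have made no attempt to reduce the constants in $F$, so the finite set of pairs left undecided by Corollary 5-5 is large. We know of no pair that is actually an exception. The first one that our constructions leave open is $n=8$ with $\nu=2520$.
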